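# TAIL CONDITIONS AND SHARP RATES FOR EMPIRICAL ESTIMATES UNDER SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A second order stochastic dominance constraint is a family of inequalities indexed by the whole real line. In its empirical version, the inequalities far to the left are decided by a few observations. Kaňková and Houda stated the rate $N^{-\beta}$, $\beta<1/2-1/r$, for the empirical optimal value under $r>2$ moments, but their regularity assumption cannot be fulfilled on the whole line.

We study the same unrelaxed estimate, for independent samples and functions Lipschitz in the decision. Our tool is an index $\theta$ that compares the worst sample loss of a decision with that of the benchmark. Consider convex problems having a strictly dominating decision of index less than one. If the solution $x^*$ is unique and a tail comparability condition holds, then the estimate is consistent if and only if $\theta(x^*)\le1$. If moreover $\theta(x^*)<1$, the error is $O_P(N^{-1/2})$ under two moments, $o_P(N^{1/r-1})$ under $r\in(1,2)$ moments, and $O_P(N^{1/\nu-1})$ under stable tails of index $\nu\in(1,2)$. These exponents are best possible. All such convex problems with a given benchmark distribution are estimated consistently exactly when its left tail is bounded or rapidly varying. For convex problems with linear outcomes, under strict feasibility and (in the normal case) uniqueness assumptions, we also find the logarithmic error term for normal distributions, and the limit law and a consistent truncation rule for regularly varying ones.

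Keywords: stochastic programming, stochastic dominance, empirical estimates, consistency, convergence rate, rapid and regular variation, stable distributions

Classification: 90C15, 60G70

## 1. INTRODUCTION

Let $\xi$ be an $s$-dimensional random vector with distribution function $F$, let $X\subset\mathbb R^n$ be a nonempty compact set, and let $g_0,g:X\times\mathbb R^s\to\mathbb R$ and $Y:\mathbb R^s\to\mathbb R$ be Borel functions. They represent a cost, an outcome and a benchmark. Put
$$h(x,u,z):=[u-g(x,z)]^+-[u-Y(z)]^+=\min\{Y(z),u\}-\min\{g(x,z),u\}.$$
The last expression makes sense also for $u=+\infty$. With $f(x):=\mathbb E_Fg_0(x,\xi)$ and $H(x,u):=\mathbb E_Fh(x,u,\xi)$, the problem with a second order dominance constraint is to find
$$\varphi:=\inf\{f(x)\mid x\in X_F\},\qquad X_F:=\{x\in X\mid H(x,u)\le0\ \text{for all }u\in\mathbb R\}.\tag{1}$$
We denote its solution set by $\mathcal X$.

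Replacing $F$ by the empirical distribution function $F^N$ of a sample $\xi^1,\dots,\xi^N$ gives functions $f_N$, $H_N$, a set $X_{F^N}$, and the estimate
$$\varphi_N:=\inf\{f_N(x)\mid x\in X_{F^N}\},\qquad\inf\emptyset:=+\infty.\tag{2}$$
We call it *consistent* if $\varphi_N\to\varphi$ in probability.

Every $x\in X_{F^N}$ satisfies
$$\min_{i\le N}g(x,\xi^i)\ge\min_{i\le N}Y(\xi^i).\tag{3}$$
Our main observation is a converse that needs no regularity of the tails. If (3) holds with probability tending to one and with a small relative margin, then all the empirical constraints in the left tail hold simultaneously with probability tending to one. This leads to a criterion of consistency and to sharp convergence rates.

Section 2 recalls earlier results, and Section 3 contains the assumptions and auxiliary assertions. The main results are in Section 4: the criterion and the rates for convex problems (Theorem 4.1), the rates for regular nonconvex problems (Theorem 4.2), and the special cases of thin and heavy tails (Theorems 4.4–4.6). Examples follow in Section 5 and a discussion in Section 6.

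## 2. SURVEY OF EARLIER RESULTS

Let $X_F^\varepsilon:=\{x\in X\mid H(x,u)\le\varepsilon\text{ for all }u\in\mathbb R\}$, and let $\Delta$ be the Hausdorff distance. We start from the following assertion.

**Theorem 2.1.** (Kaňková and Houda [8, Theorem 4.7]) Let the sample be independent, and let the components of $\xi$ have densities and finite moments of an order $r>2$. Let $g_0$ be uniformly Lipschitz in both arguments, and let $g$ and $Y$ be uniformly Lipschitz in $z$. Suppose that the sets $X_F^\varepsilon$ are nonempty and compact, and that
$$\Delta[X_F^\varepsilon,X_F^{\varepsilon'}]\le\hat C|\varepsilon-\varepsilon'|,\qquad\varepsilon,\varepsilon'\in[-\varepsilon_0,\varepsilon_0],\tag{4}$$
for some $\varepsilon_0,\hat C>0$. Then, for $t>0$ and $0<\beta<1/2-1/r$,
$$\mathbb P\{N^\beta|\varphi_N-\varphi|>t\}\to0.\tag{5}$$

**Remark 2.2.** Since $H(x,u)\to0$ as $u\to-\infty$, the set $X_F^\varepsilon$ is empty for every $\varepsilon<0$. The assumptions of Theorem 2.1 therefore cannot hold as stated. An improvement has to replace (4) as well as raise the exponent. The paper [8] also leaves open how to choose an interval $[a,b]$ of thresholds $u$ for stable distributions.

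The failure of the Slater condition is well known. Dentcheva and Ruszczyński [4] avoid it by restricting $u$ to a compact interval. In that setting Dentcheva and Römisch [3] prove stability results and a limit theorem for empirical optimal values. Liu and Xu [11] obtain stability and exponential convergence under the Slater condition. Hu, Homem-de-Mello and Mehrotra [7] study sample approximations of multivariate dominance constraints, and Kaňková and Omelčenko [9] treat relaxed constraints by the Wasserstein metric. For finitely many metrically regular constraints, Oliveira and Thompson [12] reach the rate $N^{-1/2}$ under second moments. To our knowledge, these works do not decide when the unrelaxed estimate (2) is consistent.

The sensitivity of sample dominance to the smallest observations has long been recognized, see Kroll and Levy [10] and Davidson and Duclos [2]. Our work is closest in method to that of Blanchet, Jorritsma and Zwart [1] on the scenario approach to chance constraints. They find a deterministic limit for light tails and a Poisson limit for regularly varying ones. Our use of point processes in Section 4.4 parallels theirs.

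## 3. DEFINITIONS AND AUXILIARY ASSERTIONS

The following assumptions are in force throughout.

**A.1** $X_F\neq\emptyset$. There is a Borel function $\kappa\ge1$ with $\mathbb E_F\kappa(\xi)<\infty$ such that $|g_0(x,z)|$, $|g(x,z)|$ and $|Y(z)|$ are at most $\kappa(z)$, and $g_0(\cdot,z)$, $g(\cdot,z)$ are Lipschitz on $X$ with constant $\kappa(z)$.

**A.2** $\xi^1,\xi^2,\dots$ are independent with distribution function $F$.

Compared with Theorem 2.1, we add the Lipschitz property of $g$ in $x$. We admit random Lipschitz constants, and we need neither densities nor continuity in $z$. By dominated convergence, $H$ is continuous on $X\times(-\infty,+\infty]$.

Subtracting one constant from both $g$ and $Y$ changes neither (1) nor (2), so we assume $\mathbb P\{Y(\xi)<0\}>0$. We introduce the losses and the tail of the benchmark,
$$A_x:=[-g(x,\xi)]^+,\qquad B:=[-Y(\xi)]^+,\qquad q(v):=\mathbb P\{B>v\},\qquad b^*:=\operatorname{ess\,sup}B\in(0,\infty].$$
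Thus $H(x,-v)=\mathbb E[A_x-v]^+-\mathbb E[B-v]^+$ for $v\ge0$.

If $V$ is a function of $\xi$, then $V^i$ is its value at $\xi^i$, and $M_N(V):=\max_{i\le N}V^i$. The abbreviation w.h.p. means "with probability tending to one as $N\to\infty$". The constraint at $u=-M_N(B)$ gives
$$x\in X_{F^N}\ \Longrightarrow\ M_N(A_x)\le M_N(B).\tag{6}$$

**Definition 3.1.** For a function $A\ge0$ of $\xi$ put $p_\tau(v):=\mathbb P\{A>\tau\max(B,v)\}$ and
$$\theta(A):=\inf\{\tau>0\mid p_\tau(v)/q(v)\to0\text{ as }v\uparrow b^*\}\in[0,\infty].$$
We write $\theta(x):=\theta(A_x)$. We call $A$ *controlled* if for every $\eta>0$ there is $C$ such that $\mathbb P\{M_N(A)>CM_N(B)\}\le\eta$ for all large $N$.

For convex problems we use two further assumptions.

**C.1** $X$ and $f$ are convex, every $g(\cdot,z)$ is concave, and some $\bar x\in X$ satisfies $H(\bar x,u)<0$ for all $u\in(-b^*,+\infty]$.

**C.2** The point $\bar x$ of C.1 satisfies $\theta(\bar x)<1$.

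Unlike (4), these conditions on $\bar x$ can be met. It is sufficient that
$$g(\bar x,\xi)\ge(1-\tau)m+\tau Y(\xi)\quad\text{for some }\tau\in[0,1),\ m>\mathbb EY(\xi).\tag{7}$$
Indeed, $\min\{\cdot,u\}$ is concave and $\mathbb E\min\{Y(\xi),u\}<\min\{m,u\}$ for $u>-b^*$, which gives $H(\bar x,u)<0$. Moreover $A_{\bar x}\le(1-\tau)[-m]^++\tau B$ with $[-m]^+<b^*$, which gives C.2.

### 3.1. Stability

For real $a>-b^*$ put
$$X_F^{\varepsilon,a}:=\{x\in X\mid H(x,u)\le\varepsilon\text{ for all }u\ge a\},\qquad\varphi^a:=\min\{f(x)\mid x\in X_F^{0,a}\},$$
$$S(\varepsilon,a):=\{x\in X_F^{\varepsilon,a}\mid f(x)\le\varphi+\varepsilon\}.$$

**Lemma 3.2.** Every neighbourhood of $\mathcal X$ contains $S(\varepsilon,a)$ for some $\varepsilon>0$ and $a>-b^*$. Moreover, $\varphi^a\uparrow\varphi$ as $a\downarrow-b^*$.

*Proof.* If $b^*<\infty$, then $H(x,-b^*)\le0$ forces $g(x,\xi)\ge-b^*$ almost surely, and so $H(x,u)=0$ for $u\le-b^*$. Hence, whether or not $b^*$ is finite, the compact sets $S(\varepsilon,a)$ decrease to $\mathcal X$ as $\varepsilon\downarrow0$ and $a\downarrow-b^*$. This proves the first assertion. The second follows because the minimizers defining $\varphi^a$ lie in $S(0,a)$. □

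Under C.1 we write
$$x_\lambda:=(1-\lambda)x+\lambda\bar x,\qquad\gamma(a):=-\max_{a\le u\le+\infty}H(\bar x,u)>0,\qquad L:=\max_Xf-\min_Xf.$$
In all cases we put $\varepsilon_N:=\sup_x|f_N-f|+\sup_{x,u}|H_N-H|$. The next lemma is the classical argument of Robinson [14].

**Lemma 3.3.** Let C.1 hold, $a>-b^*$ and $\varepsilon_N\le\gamma(a)$.

1. If $x\in X$ and $H_N(x,u)\le0$ for all $u\ge a$, then $f_N(x)\ge\varphi^a-(1+L/\gamma(a))\varepsilon_N$.
2. If $x\in X_F$ and $\varepsilon_N/\gamma(a)\le\lambda\le1$, then $H_N(x_\lambda,u)\le0$ for all $u\ge a$, and $f_N(x_\lambda)\le f(x)+\lambda L+\varepsilon_N$.

*Proof.* By convexity, $f(x_\lambda)\le f(x)+\lambda L$ and $H(x_\lambda,u)\le(1-\lambda)H(x,u)-\lambda\gamma(a)$ for $u\ge a$. This gives assertion 2. In assertion 1 it shows that $x_\lambda\in X_F^{0,a}$ for $\lambda=\varepsilon_N/\gamma(a)$, whence $\varphi^a\le f(x)+\lambda L$. □

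### 3.2. Empirical estimates

Our rates are expressed by
$$\delta_N:=\inf_{T>0}\Big\{N^{-1/2}\big(\mathbb E\kappa^2\mathbf 1_{\{\kappa\le T\}}\big)^{1/2}+\mathbb E\kappa\mathbf 1_{\{\kappa>T\}}\Big\},\qquad\kappa=\kappa(\xi).$$

**Proposition 3.4.** We have $\mathbb E\varepsilon_N\le C\delta_N$, where $C$ depends only on $X$. Moreover, $\delta_N\to0$ and
$$\delta_N=\begin{cases}O(N^{-1/2})&\text{if }\mathbb E\kappa^2<\infty,\\ o(N^{1/r-1})&\text{if }\mathbb E\kappa^r<\infty,\ 1\le r<2,\\ O(N^{1/\nu-1})&\text{if }\sup_{t>0}t^\nu\,\mathbb P\{\kappa>t\}<\infty,\ 1<\nu<2.\end{cases}\tag{8}$$

*Proof.* We use the following form of [17, Theorem 2.14.1]. Let a pointwise separable class of functions $\phi$ have an envelope $G$. Suppose that, for all finitely supported probabilities $Q$ and all $\eta\in(0,1)$, it is covered by $C_0\eta^{-m}$ balls of $L_2(Q)$ with radius $\eta\|G\|_{L_2(Q)}$. Then
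$$\mathbb E\sup_\phi|\mathbb E_{F^N}\phi-\mathbb E_F\phi|\le C(C_0,m)\,N^{-1/2}(\mathbb E_FG^2)^{1/2}.$$

Take $\phi_{x,u}:=h(x,u,\cdot)\mathbf 1_{\{\kappa\le T\}}$ and $G:=2\kappa\mathbf 1_{\{\kappa\le T\}}$. The function $h(x,\cdot,z)$ does not change sign, and its absolute value is nondecreasing. Hence $(\phi_{x,u'}-\phi_{x,u})^2\le\phi_{x,u'}^2-\phi_{x,u}^2$ for $u<u'$. Grouping the values of $u$ according to $\int\phi_{x,u}^2\,\mathrm dQ$, we see that $1+\eta^{-2}$ balls suffice for a fixed $x$. Since $|\phi_{x,u}-\phi_{x',u}|\le G\|x-x'\|$, the covering condition holds with $m=n+2$. The class $g_0(x,\cdot)\mathbf 1_{\{\kappa\le T\}}$ satisfies it with $m=n$. The set $\{\kappa>T\}$ contributes at most $6\,\mathbb E\kappa\mathbf 1_{\{\kappa>T\}}$ to $\mathbb E\varepsilon_N$. This proves the first assertion.

For the first line of (8) let $T\to\infty$. In the second line the two truncated moments are $o(T^{2-r})$ and $o(T^{1-r})$ by dominated convergence, and we take $T=N^{1/r}$. The case $r=1$ gives $\delta_N\to0$. In the third line they are $O(T^{2-\nu})$ and $O(T^{1-\nu})$, and we take $T=N^{1/\nu}$. □

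We also need a standard ratio inequality, cf. [16, Chapter 10]. Put $n_V(v):=\#\{i\le N\mid V^i>v\}$, so that $\sum_i[V^i-v]^+=\int_v^\infty n_V(t)\,\mathrm dt$.

**Lemma 3.5.** Let $p(v):=\mathbb P\{V>v\}$ and $K,\eta>0$. With probability at least $1-1/(\eta^2K)$, simultaneously for all $v$,
$$n_V(v)\le(1+\eta)\max\{Np(v),K\},\qquad\text{and}\qquad n_V(v)\ge(1-\eta)Np(v)\ \text{ if }Np(v)\ge K.$$

*Proof.* We may assume $K\le N$. By the quantile transformation, $n_V(v)=\#\{i\mid U_i<p(v)\}$ with independent uniform variables $U_i$. As $p$ decreases from 1, the ratio $\#\{i\mid U_i<p\}/(Np)$ is a martingale with mean one and variance at most $1/(Np)$. Apply Doob's inequality on $[K/N,1]$, and use monotonicity for $p<K/N$. □

### 3.3. The worst scenario

**Lemma 3.6.** We have $\theta(A)=\inf\{\tau>0\mid M_N(A)\le\tau M_N(B)\text{ w.h.p.}\}$. If $b^*<\infty$, then $\theta(A)=\operatorname{ess\,sup}A/b^*$. Under C.1 the function $\theta(x)$ is convex.

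*Proof.* Put $\pi_N:=\mathbb P\{M_N(A)>\tau M_N(B)\}$.

Let $b^*<\infty$. If $\tau b^*>\operatorname{ess\,sup}A$, then $p_\tau$ vanishes near $b^*$ and $\pi_N\to0$. If $\tau b^*<\operatorname{ess\,sup}A$, then $p_\tau(v)\ge\mathbb P\{A>\tau b^*\}>0$ for $v<b^*$, and $\pi_N\to1$.

Let $b^*=\infty$, and suppose that $p_\tau=o(q)$. For $K>0$ put $v_N:=\inf\{v\ge0\mid q(v)\le K/N\}$. Then $v_N\to\infty$, and
$$Nq(v)>K\ \text{ for }0\le v<v_N,\qquad Np_\tau(v_N)\le K\,p_\tau(v_N)/q(v_N)\to0.\tag{9}$$
Hence $\pi_N\le\mathbb P\{M_N(B)<v_N\}+Np_\tau(v_N)\le e^{-K}+o(1)$. As $K$ is arbitrary, $\pi_N\to0$.

Conversely, let $\pi_N\to0$ and put $m(v):=\mathbb P\{\max(A/\tau,B)>v\}$. Consider the event that one observation has $A>\tau\max(B,v)$ and all the others have $\max(A/\tau,B)\le v$. It shows that
$$\pi_N\ge Np_\tau(v)(1-m(v))^{N-1}.$$
Taking $N=\lceil1/m(v)\rceil$ and $v\to\infty$ gives $p_\tau=o(m)$. Since $m\le q+p_\tau$, we obtain $p_\tau=o(q)$.

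Under C.1 the function $x\mapsto M_N(A_x)$ is convex, which gives the last assertion. □

The next proposition is the converse to (6) announced in the Introduction.

**Proposition 3.7.** If $\theta(A)<1$, there is $v_0\in[0,b^*)$ such that $\mathbb E[A-v]^+\le\mathbb E[B-v]^+$ for all $v\ge v_0$, and
$$\mathbb P\Big\{\sum_{i\le N}[A^i-v]^+\le\sum_{i\le N}[B^i-v]^+\ \text{ for all }v\ge v_0\Big\}\to1.$$

*Proof.* If $b^*<\infty$, take $v_0=\operatorname{ess\,sup}A$. Let $b^*=\infty$. Choose $\tau\in(\theta(A),1)$, put $\eta:=1/\tau-1$, and choose $v_0$ such that $p_\tau\le\eta q/3$ on $[v_0,\infty)$.

The variable $V:=(A/\tau)\mathbf 1_{\{A>\tau B\}}$ satisfies $\mathbb P\{V>v\}=p_\tau(v)$ for $v\ge0$, and $A/\tau\le\max(B,V)$. Therefore
$$[A-v]^+\le\tau[A/\tau-v]^+\le\tau\big([B-v]^++[V-v]^+\big),\qquad v\ge0.\tag{10}$$
For $v\ge v_0$ we have $\mathbb E[V-v]^+\le\eta\,\mathbb E[B-v]^+$. Since $\tau(1+\eta)=1$, the first assertion follows.

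By (10) and integration, the second assertion follows once we show that w.h.p.
$$n_V(v)\le\eta\,n_B(v)\quad\text{for all }v\ge v_0.\tag{11}$$
Fix $K$ and take $v_N$ from (9). W.h.p. $n_V(v_N)=0$, which settles all $v\ge v_N$. For $v_0\le v<v_N$, apply Lemma 3.5 with accuracy $1/2$, to $B$ with the constant $K$ and to $V$ with the constant $\eta K/3$. Outside an event of probability at most $4/K+12/(\eta K)$, all these $v$ satisfy
$$n_V(v)\le\eta Nq(v)/2\le\eta\,n_B(v).$$
Let $N\to\infty$ and then $K\to\infty$. □

**Lemma 3.8.** If $A$ is controlled, there are $C\ge1$ and $v_1\in(0,b^*)$ such that $\mathbb E[A-Cv]^+\le8C\,\mathbb E[B-v]^+$ for all $v\ge v_1$.

*Proof.* If $b^*<\infty$, then $A$ is essentially bounded and the left-hand side can be made zero. Otherwise choose $C\ge1$ for $\eta=1/4$ in Definition 3.1. For large $v$ and $N:=\lfloor1/(4q(v))\rfloor$,
$$\mathbb P\{M_N(A)>Cv\}\le1/4+Nq(v)\le1/2.$$
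Thus $N\,\mathbb P\{A>Cv\}\le\log2$, and so $\mathbb P\{A>Cv\}\le8q(v)$. Integration completes the proof. □

### 3.4. Regularly varying distributions

By the *linear model* we mean $n=s$, $g(x,z)=x^\top z$ and $Y(z)=y^\top z$ for a fixed $y\in\mathbb R^s$. Components of $\xi$ may be constant.

**R** The model is linear, and $\xi$ is regularly varying with index $\nu>1$ and spectral probability measure $\sigma$. That is, $\mathbb P\{\xi/v\in\cdot\}/\mathbb P\{\|\xi\|>v\}\to\mu$ as $v\to\infty$ on $\mu$-continuity sets bounded away from the origin, where
$$\mu\{z\mid\|z\|>t,\ z/\|z\|\in\cdot\}=t^{-\nu}\sigma(\cdot).$$
Moreover $w(y)>0$, where $w(x):=\int([-x^\top e]^+)^\nu\,\sigma(\mathrm de)$.

Stable vectors with index $\nu\in(1,2)$ are regularly varying [15, Theorem 4.4.8]. Choose $c_N$ with $N\,\mathbb P\{\|\xi\|>c_N\}\to1$. The point processes $\{\xi^i/c_N\}_{i\le N}$ then converge in distribution, on sets bounded away from the origin, to a Poisson process $\{\zeta_j\}$ with intensity $\mu$ [13, Chapter 6].

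For a continuous positively homogeneous function $\ell\ge0$, assumption R gives
$$\mathbb P\{\ell(\xi)>v\}/q(v)\to\int\ell^\nu\,\mathrm d\sigma\,/\,w(y).\tag{12}$$
In particular, the convex function $w$ satisfies $w\le w(y)$ on $X_F$.

**Lemma 3.9.** Under R,
$$\theta(x)=\inf\{\tau>0\mid[-x^\top e]^+\le\tau[-y^\top e]^+\text{ for all }e\in\operatorname{supp}\sigma\}.$$

*Proof.* We have $p_\tau(v)=\mathbb P\{\xi/v\in O_\tau\}$, where $O_\tau:=\{z\mid-x^\top z>\tau\max(1,-y^\top z)\}$. This set is open and bounded away from the origin, and its closure lies in $O_{\tau'}$ for $0<\tau'<\tau$. The portmanteau theorem gives $\theta(x)=\inf\{\tau\mid\mu(O_\tau)=0\}$. Finally, $\mu(O_\tau)=0$ exactly when $O_\tau$ misses the cone generated by $\operatorname{supp}\sigma$. □

**Lemma 3.10.** Let R hold, and let $w<w(y)$ on a compact set $D\subset X$. There are a neighbourhood $U$ of $D$ in $X$ and $v_0\ge0$ such that $H\le0$ on $U\times(-\infty,-v_0]$ and
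$$\lim_{t\downarrow0}\liminf_{N\to\infty}\mathbb P\{H_N\le0\text{ on }U\times[-tc_N,-v_0]\}=1.$$

*Proof.* By compactness it suffices to treat a ball $U$ of small radius $\alpha$ around a point $x^0\in D$. On this ball $A_x\le A:=A_{x^0}+\alpha\|\xi\|$. By (12) we can choose $\alpha$, $\eta\in(0,1/3)$ and $v_0$ such that $\mathbb P\{A>v\}\le(1-3\eta)q(v)$ for $v\ge v_0$. This proves the first assertion.

Fix $0<t<t_1$ and put $K:=Nq(t_1c_N)$, so that $K\to w(y)t_1^{-\nu}$. Apply Lemma 3.5 to $B$ with $K$ and to $A$ with $(1-3\eta)K$. Outside an event of probability at most $C_\eta/K$, we get $n_A-n_B\le-\eta Nq$ on $[v_0,t_1c_N]$. Then, for $x\in U$ and $v\in[v_0,tc_N]$,
$$NH_N(x,-v)\le-\eta N\int_{tc_N}^{t_1c_N}q(v')\,\mathrm dv'+\sum_{i\le N}[A^i-t_1c_N]^+.$$
The last sum has expectation at most $N\int_{t_1c_N}^\infty q$. By Markov's inequality and Karamata's theorem, the probability that the right-hand side is positive has upper limit at most
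$$\frac{t_1^{1-\nu}}{\eta\,(t^{1-\nu}-t_1^{1-\nu})}.$$
Let $t\downarrow0$ and then $t_1\downarrow0$. □

## 4. EMPIRICAL ESTIMATES OF THE OPTIMAL VALUE

### 4.1. The convex case

Let $\bar A:=\sup_{x\in X}A_x$, and let $\Lambda$ be the Lipschitz constant of $x\mapsto A_x$ on $X$. Both are at most $\kappa(\xi)$. In the linear model they are at most a multiple of $\|\xi\|$. They are therefore controlled under R, and also for normal $\xi$ with nonconstant $Y(\xi)$.

**Theorem 4.1.** Let A.1, A.2, C.1 and C.2 be fulfilled, and let $x^*\in\mathcal X$.

1. If $\theta(x^*)\le1$, then $\varphi_N$ is consistent.
2. If $\theta(x^*)<1$ and $\bar A$ is controlled, then $\varphi_N-\varphi=O_P(\delta_N)$.
3. If $\theta(x^*)>1$, $\mathcal X=\{x^*\}$ and $\Lambda$ is controlled, then $\limsup_N\mathbb P\{\varphi_N>\varphi+\varepsilon\}>0$ for some $\varepsilon>0$.

In particular, if the solution is unique and $\Lambda$ is controlled, then $\varphi_N$ is consistent if and only if $\theta(x^*)\le1$.

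*Proof.* *Assertion 1.* By Lemmas 3.2 and 3.3 and Proposition 3.4, for every $\varepsilon>0$ we have $\varphi_N\ge\varphi-\varepsilon$ w.h.p.

Fix $\lambda\in(0,1)$. Convexity gives $\theta(x^*_\lambda)<1$. By Proposition 3.7 there is $a>-b^*$ such that w.h.p. $H_N(x^*_\lambda,u)\le0$ for all $u\le a$. Lemma 3.3 supplies the constraints with $u\ge a$. Thus w.h.p. $\varphi_N\le\varphi+\lambda L+\varepsilon_N$, and $\lambda$ is arbitrary.

*Assertion 2.* Apply Proposition 3.7 to both $x^*$ and $\bar x$. By convexity there is $a>-b^*$ such that w.h.p. the whole segment between them satisfies the empirical constraints with $u\le a$. We may therefore take the random value $\lambda=\varepsilon_N/\gamma(a)$ in Lemma 3.3. W.h.p.,
$$\varphi_N\le\varphi+(1+L/\gamma(a))\,\varepsilon_N.\tag{13}$$

For the opposite bound we show that $\varphi^{a'}=\varphi$ for some $a'>-b^*$. Choose $\tau\in(\theta(x^*),1)$, take $C$ from Lemma 3.8 applied to $\bar A$, and put $t:=(1-\tau)/(8C)$. For $x\in X$ and $x':=(1-t)x^*+tx$ we have $A_{x'}\le A_{x^*}+t\bar A$. Since $\tau+tC\le1$,
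$$[A_{x'}-v]^+\le\tau[A_{x^*}/\tau-v]^++t[\bar A-Cv]^+,\qquad v\ge0.$$
Take expectations, and use Proposition 3.7 for $A_{x^*}/\tau$ together with Lemma 3.8. As $\tau+8Ct=1$, there is $a'>-b^*$, independent of $x$, such that $H(x',u)\le0$ for all $u\le a'$.

If $x\in X_F^{0,a'}$, convexity gives the remaining constraints, so $x'\in X_F$. Hence $\varphi\le(1-t)\varphi+tf(x)$, that is, $f(x)\ge\varphi$. Thus $\varphi^{a'}=\varphi$. Lemma 3.3, (13) and Proposition 3.4 now prove the assertion.

*Assertion 3.* Choose $\tau\in(1,\theta(x^*))$. By Lemma 3.6,
$$2c:=\limsup_N\mathbb P\{M_N(A_{x^*})>\tau M_N(B)\}>0.$$
Choose $\alpha>0$ such that $\mathbb P\{\alpha M_N(\Lambda)>(\tau-1)M_N(B)\}\le c$ for large $N$. When the first of these events occurs and the second does not, every $x\in X$ with $\|x-x^*\|<\alpha$ has $M_N(A_x)>M_N(B)$. By (6), $X_{F^N}$ then misses this ball.

By Lemma 3.2 the ball contains some $S(2\varepsilon,a)$ with $\varepsilon>0$. If $\varepsilon_N\le\varepsilon$ and $\varphi_N\le\varphi+\varepsilon$, then a solution of (2) lies in $S(2\varepsilon,a)$. Consequently $\limsup_N\mathbb P\{\varphi_N>\varphi+\varepsilon\}\ge c$. □

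### 4.2. The nonconvex case

Without convexity we keep assumption (4), but impose it only on half-lines of thresholds.

**Theorem 4.2.** Let A.1 and A.2 be fulfilled. If

1. every point of $\mathcal X$ has a neighbourhood $U$ in $X$ with $\theta(\sup_{x\in U}A_x)<1$,
2. for every $a>-b^*$ there are $\varepsilon_0,\hat C>0$ such that, for $\varepsilon,\varepsilon'\in[-\varepsilon_0,\varepsilon_0]$, the sets $X_F^{\varepsilon,a}$ are nonempty and $\Delta[X_F^{\varepsilon,a},X_F^{\varepsilon',a}]\le\hat C|\varepsilon-\varepsilon'|$,

then $\varphi_N-\varphi=O_P(\delta_N)$.

*Proof.* Cover $\mathcal X$ by finitely many open neighbourhoods from assumption 1, and let $U^*$ be their union. By Proposition 3.7 there is $a>-b^*$ such that $H\le0$, and w.h.p. $H_N\le0$, on $U^*\times(-\infty,a]$. Decreasing $a$ if necessary, we obtain from Lemma 3.2 an $\varepsilon_1>0$ with $S(\varepsilon_1,a)\subset U^*$.

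Put $\psi(\varepsilon):=\min\{f(x)\mid x\in X_F^{\varepsilon,a}\}$. Since $f$ is Lipschitz, assumption 2 makes $\psi$ Lipschitz near zero. A minimizer for $\varepsilon=0$ lies in $U^*$, hence in $X_F$, so $\psi(0)=\varphi$.

We always have $X_{F^N}\subset X_F^{\varepsilon_N,a}$. On the other hand, w.h.p. a minimizer for $\varepsilon=-\varepsilon_N$ exists and lies in $S(\varepsilon_1,a)\subset U^*$, and therefore in $X_{F^N}$. Thus w.h.p.
$$\psi(\varepsilon_N)-\varepsilon_N\le\varphi_N\le\psi(-\varepsilon_N)+\varepsilon_N,$$
and Proposition 3.4 completes the proof. □

Assumption 2 follows, for example, from C.1. If $-\gamma(a)/2\le\varepsilon'<\varepsilon$ and $x\in X_F^{\varepsilon,a}$, then $x_\lambda\in X_F^{\varepsilon',a}$ for $\lambda=(\varepsilon-\varepsilon')/(\varepsilon+\gamma(a))$.

**Corollary 4.3.** Under the assumptions of Theorem 4.1(2) or of Theorem 4.2, relation (5) holds

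- for every $\beta<1/2$, if $\mathbb E\kappa^2<\infty$;
- for every $\beta\le1-1/r$, if $\mathbb E\kappa^r<\infty$ with $1<r<2$;
- for every $\beta<1-1/\nu$, if $\kappa(z)=C(1+\|z\|)$ and the components of $\xi$ are stable with indices at least $\nu\in(1,2)$.

This follows from (8). Example 5.1 shows that none of the three ranges can be enlarged.

### 4.3. The case of thin tails

We say that the benchmark has a *rapid* left tail if $b^*<\infty$, or if $q(\tau v)/q(v)\to0$ as $v\to\infty$ for every $\tau>1$. The latter is Gnedenko's condition for the relative stability of maxima [6].

**Theorem 4.4.** For a benchmark distribution with finite mean, the following are equivalent.

1. Its left tail is rapid.
2. $\varphi_N$ is consistent in every problem with this benchmark distribution that fulfills A.1, A.2, C.1 and C.2.

*Proof.* Let the tail be rapid and $x\in X_F$. By Theorem 4.1 it suffices to show that $\theta(x)\le1$. If $b^*<\infty$, then $A_x\le b^*$ almost surely. Otherwise $q(2v)\le q(v)/4$ for large $v$. For $\tau>1$ and large $v$ we then have
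$$(\tau^2-\tau)v\,\mathbb P\{A_x>\tau^2v\}\le\mathbb E[A_x-\tau v]^+\le\int_{\tau v}^\infty q(t)\,\mathrm dt\le\sum_{j\ge0}2^j\tau v\,q(2^j\tau v)\le2\tau v\,q(\tau v).$$
Thus $\mathbb P\{A_x>\tau^2v\}=o(q(v))$, and $\theta(x)\le\tau^2$. Let $\tau\downarrow1$.

If the tail is not rapid, then $b^*=\infty$ and $\limsup_vq(\tau v)/q(v)>0$ for some $\tau>1$. Let $\xi_1,\xi_2$ be independent with the benchmark distribution, let $m>\mathbb E\xi_2$, and put
$$X=[0,1],\qquad g_0(x,z)=-x,\qquad g(x,z)=(1-x)m+xz_1,\qquad Y(z)=z_2.$$
Condition (7) holds at $\bar x=0$, and $\varphi=-1$.

Choose $\tau'\in(1,\tau)$ and $x^0\in(\tau'/\tau,1)$. For large $v$,
$$\mathbb P\{A_{x^0}>\tau'\max(B,v)\}\ge q(\tau v)(1-q(v)),$$
so $\theta(x^0)\ge\tau'>1$. By Lemma 3.6 and (6), $\limsup_N\mathbb P\{x^0\notin X_{F^N}\}>0$. The set $X_{F^N}$ is an interval. It contains $0$ whenever the sample mean of $\xi_2$ is at most $m$, hence w.h.p. Therefore $\limsup_N\mathbb P\{\varphi_N\ge-x^0\}>0$. □

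Normal, exponential, Weibull and log-normal losses are rapid. A loss taking the values $2^j$ with probabilities proportional to $\exp(-4^j)$ is not, although its moment generating function is finite everywhere. So the moment generating function, which separates thin from heavy tails in [8], does not decide consistency.

On the boundary $\theta(x^*)=1$ there need not be any polynomial rate, even for normal distributions. In the linear model with $\xi\sim N(m,\Sigma)$, put
$$d(x):=m^\top(x-y),\qquad\varsigma(x):=(x^\top\Sigma x)^{1/2},\qquad\rho_N:=\sqrt{2\log N}.$$
It is classical that $X_F=\{x\in X\mid d(x)\ge0,\ \varsigma(x)\le\varsigma(y)\}$. If $\varsigma(y)>0$, Lemma 3.6 gives $\theta(x)=\varsigma(x)/\varsigma(y)$.

**Theorem 4.5.** In the normal linear model, let A.1 and A.2 hold with $\mathbb E\kappa^2<\infty$, and let $X$ and $f$ be convex. Suppose that $\min_X\varsigma<\varsigma(y)$, $\mathcal X=\{x^*\}$ and $d(x^*)>0$. Put
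$$\psi(t):=\min\{f(x)\mid x\in X,\ \varsigma(x)\le\varsigma(y)+t\}.$$
Then
$$\sqrt{2\log N}\,(\varphi_N-\varphi)\to d(x^*)\,\psi'(0+)\quad\text{in probability}.$$
In particular, if $\psi'(0+)<0$, then (5) fails for every $\beta>0$.

*Proof.* The function $\psi$ is convex and finite near zero. Since $d(x^*)>0$, convexity shows that $\psi(0)=\varphi$, with the unique minimizer $x^*$. Also $\rho_N\varepsilon_N\to0$ in probability.

If $s_k$ is the sum of the $k$ smallest of the numbers $t_1,\dots,t_N$, then
$$s_k=\max_u\Big\{ku-\sum_i[u-t_i]^+\Big\},\qquad\sum_i[u-t_i]^+=\max_{0\le k\le N}\{ku-s_k\}.\tag{14}$$
Let $G_k(x)$ be the average of the $k$ smallest values of $x^\top(\xi^i-m)$. By (14), a point $x\in X$ lies in $X_{F^N}$ if and only if
$$d(x)+G_k(x)-G_k(y)\ge0,\qquad k=1,\dots,N.\tag{15}$$

*Upper bound.* Let $\Psi$ be the standard normal distribution function and $U_{(j)}$ the uniform order statistics. Then
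$$\max_j\big|\Psi^{-1}(U_{(j)})-\Psi^{-1}(j/(N+1))\big|\to0\quad\text{in probability}.$$
Indeed, the ratios $(N+1)U_{(j)}/j$ and their reciprocals are bounded in probability uniformly in $j$ [16, Chapter 10], and $\Psi^{-1}(Cp)-\Psi^{-1}(p)\to0$ as $p\downarrow0$ for every $C>0$. This handles the lower tail. The upper tail is symmetric, and the Glivenko–Cantelli theorem handles the middle.

Put $\ell_k:=-k^{-1}\sum_{j\le k}\Psi^{-1}(j/(N+1))$, so that $0\le\ell_k\le\rho_N$. For every bounded deterministic sequence $x_N$ we obtain
$$\max_k|G_k(x_N)+\varsigma(x_N)\ell_k|=o_P(1).$$
Let $0<t<d(x^*)$, and let $x_N$ attain $\psi(t/\rho_N)$. Then $x_N\to x^*$. The left-hand side of (15) at $x_N$ is at least $d(x^*)-t-o_P(1)$, uniformly in $k$. Hence w.h.p. $\varphi_N\le\psi(t/\rho_N)+\varepsilon_N$.

*Lower bound.* By the upper bound and Lemma 3.2, the solutions of (2) converge to $x^*$ in probability. Geffroy [5] proved that the Hausdorff distance between the convex hull of $N$ independent standard normal vectors and the centred ball of radius $\rho_N$ tends to zero almost surely. Consequently $G_1(x)=-\varsigma(x)\rho_N+o_P(1)$, uniformly on $X\cup\{y\}$.

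Let $t>d(x^*)$. By (15) with $k=1$, w.h.p. every solution of (2) has $\varsigma(x)\le\varsigma(y)+t/\rho_N$. Thus w.h.p. $\varphi_N\ge\psi(t/\rho_N)-\varepsilon_N$. Let $t\to d(x^*)$ in both bounds. □

### 4.4. The case of regularly varying and stable distributions

Let $Y_{(1)}\le\dots\le Y_{(N)}$ be the ordered values $Y(\xi^i)$, and define
$$\varphi_{N,k}:=\inf\{f_N(x)\mid x\in X,\ H_N(x,u)\le0\text{ for all }u\in[Y_{(k)},Y_{(N)}]\}.$$
The function $H_N(x,\cdot)$ is nonincreasing on $[Y_{(N)},\infty)$, so the interval may be replaced by $[Y_{(k)},\infty)$. The constraint at $Y_{(1)}$ is (3), which implies all constraints with smaller $u$. Hence $\varphi_{N,1}=\varphi_N$.

Under R, let $T_1>T_2>\dots$ be the positive values of $-y^\top\zeta_j$. Put
$$Z(x,t):=\sum_j\big([-x^\top\zeta_j-t]^+-[-y^\top\zeta_j-t]^+\big),\qquad t>0,$$
$$\Phi_k:=\inf\{f(x)\mid x\in X_F,\ Z(x,t)\le0\text{ for all }t\in(0,T_k]\}\ \ge\varphi.$$
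The sum has finitely many nonzero terms, and $Z$ is continuous, and convex in $x$.

**Theorem 4.6.** Let A.1, A.2, C.1 and R be fulfilled.

1. If C.2 holds, then $\varphi_{N,k}\to\Phi_k$ in distribution for every fixed $k$.
2. $\Phi_k=\varphi$ almost surely if and only if $\theta(x^*)\le1$ for some $x^*\in\mathcal X$. If there is no such $x^*$, then $\varphi_{N,k_N}$ can be consistent only if $k_N\to\infty$.
3. Let $w(\bar x)<w(y)$, $k_N\to\infty$ and $k_N/N\to0$. Then $\varphi_{N,k_N}$ is consistent. If, moreover, $w(x^*)<w(y)$ for some $x^*\in\mathcal X$, then $\varphi_{N,k_N}-\varphi=O_P(\delta_N)$.

*Proof.* *Assertion 1.* All quantities involved depend only on the unordered sample. By Skorokhod's representation we may assume that the point processes converge almost surely. Then, almost surely, $-Y_{(k)}/c_N\to T_k$ and
$$Z_N(x,t):=Nc_N^{-1}H_N(x,-tc_N)\to Z(x,t)\tag{16}$$
uniformly on $X\times[t_0,\infty)$ for every $t_0>0$. We show that $\varphi_{N,k}\to\Phi_k$ in probability.

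Every subsequence contains a further one on which $\varepsilon_N\to0$ almost surely. Along it, any cluster point of empirical solutions lies in $X_F$, because $Y_{(k)}\to-\infty$. By (16) and continuity, it also satisfies $Z\le0$ on $(0,T_k]$. Thus, along this subsequence,
$$\liminf\varphi_{N,k}\ge\Phi_k\quad\text{almost surely}.\tag{17}$$
This step does not use C.2.

By C.2 and Lemma 3.9, there is $\tau<1$ with $[-\bar x^\top z]^+\le\tau[-y^\top z]^+$ on $\operatorname{supp}\mu$. Hence $w(\bar x)<w(y)$ and $Z(\bar x,\cdot)\le0$, with strict inequality on $(0,T_1)$. In particular $\Phi_k$ is attained, at a random point $x$.

Fix $\lambda\in(0,1)$. Apply Lemma 3.10 to the deterministic set $D:=(1-\lambda)X_F+\lambda\bar x$, and Lemma 3.3 with $a=-v_0$. They show that the events $E_N(t_0):=\{H_N\le0\text{ on }D\times[-t_0c_N,\infty)\}$ satisfy
$$\lim_{t_0\downarrow0}\liminf_N\mathbb P(E_N(t_0))=1.\tag{18}$$

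We claim that almost surely $Z_N(x_\lambda,\cdot)\le0$ on $[t_0,-Y_{(k)}/c_N]$ for all large $N$.

- If $k\ge2$, then $Z(x_\lambda,\cdot)<0$ on $(0,T_k]$ by convexity. The claim follows from continuity and (16).
- If $k=1$, then $Z(x,T_1)\le0$ gives $\sup_j[-x^\top\zeta_j]^+\le T_1$. Hence $\sup_j[-x_\lambda^\top\zeta_j]^+<t_1$ for some $t_1<T_1$. For large $N$ we get $M_N(A_{x_\lambda})<t_1c_N$, which settles $t\ge t_1$. On $[t_0,t_1]$ we have $Z(x_\lambda,\cdot)<0$, and (16) applies.

Thus, almost surely for all large $N$, the event $E_N(t_0)$ implies that $x_\lambda$ is feasible for $\varphi_{N,k}$. By (18), w.h.p. $\varphi_{N,k}\le\Phi_k+\lambda L+\varepsilon_N$. As $\lambda$ is arbitrary, this and (17) prove the assertion.

*Assertion 2.* If $\theta(x^*)\le1$, then every term of $Z(x^*,t)$ is nonpositive by Lemma 3.9, and $\Phi_k=\varphi$.

Let $\theta>1$ on $\mathcal X$. For every $x\in\mathcal X$ there is $z\in\operatorname{supp}\mu$ with $-y^\top z<1<-x^\top z$. By compactness there are $\eta>0$ and open sets $O_1,\dots,O_l\subset\{z\mid-y^\top z<1\}$ of positive measure $\mu$ with the following property: every $x\in\mathcal X$ satisfies $-x^\top z>1+(k+1)\eta$ on the whole of one of them.

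With positive probability each $O_i$ contains a Poisson point and, independently, $1\le T_k\le T_1\le1+\eta$. On this event every $x\in\mathcal X$ satisfies
$$Z(x,T_k)>k\eta-(k-1)\eta>0.$$
The compact constraint set defining $\Phi_k$ then misses $\mathcal X$, so $\Phi_k>\varphi$.

Choose $\varepsilon>0$ with $\mathbb P\{\Phi_k>\varphi+\varepsilon\}>0$. By (17) and Fatou's lemma, $\liminf_N\mathbb P\{\varphi_{N,k}>\varphi+\varepsilon\}>0$. A sequence $k_N$ that does not tend to infinity has a constant subsequence, which completes the proof of assertion 2.

*Assertion 3.* Since $k_N/N\to0$, we have $Y_{(k_N)}\to-\infty$ in probability. So, for every fixed $a$, the lower bound of Lemma 3.3 applies w.h.p. to $\varphi_{N,k_N}$.

For every $t>0$, Markov's inequality gives
$$\mathbb P\{Y_{(k_N)}<-tc_N\}\le Nq(tc_N)/k_N\to0.$$
By Lemma 3.10, for every compact $D\subset X$ on which $w<w(y)$ there is thus an $a$ such that w.h.p. $H_N\le0$ on $D\times[Y_{(k_N)},a]$. Taking $D=\{x^*_\lambda\}$ with $x^*\in\mathcal X$ and a fixed small $\lambda>0$, we get consistency from Lemmas 3.2 and 3.3.

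If $w(x^*)<w(y)$, take for $D$ the segment between $x^*$ and $\bar x$. This gives (13) for $\varphi_{N,k_N}$. Lemma 3.10 also gives $H\le0$ on $U\times(-\infty,a]$ for a neighbourhood $U$ of $x^*$. For $x\in X_F^{0,a}$ and small $t>0$, the point $(1-t)x^*+tx$ therefore lies in $X_F$. Hence $\varphi^a=\varphi$, and Lemma 3.3 gives the matching lower bound. □

Theorem 4.6 answers the question of [8] about the interval of thresholds, for stable distributions with $\nu\in(1,2)$ in the convex linear model. Under C.1 and $w(\bar x)<w(y)$, one can take $[a,b]=[Y_{(k_N)},Y_{(N)}]$ with any $k_N\to\infty$, $k_N=o(N)$. The constraint set is then nonempty w.h.p., and no knowledge of $\nu$ or $\sigma$ is required.

## 5. EXAMPLES

**Example 5.1 (the rates are attained).** Let $n=s=1$, and let $\xi$ be integrable and unbounded below. Put $Y(z)=z$, $g(x,z)=x+z/2$ and $g_0(x,z)=x$. Let $X$ be a compact interval with $\mathbb E\xi/2$ in its interior.

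Condition (7) holds at the right endpoint of $X$, and $\bar A\le C+B/2$. So the assumptions of Theorem 4.1(2) and of Theorem 4.2 are fulfilled.

Under any distribution with finite mean, $x$ is feasible exactly when $2x$ is at least that mean. Necessity is the constraint at $u=+\infty$, and sufficiency follows from the concavity of $\min\{\cdot,u\}$. Therefore w.h.p.
$$\varphi_N-\varphi=\frac12\Big(\frac1N\sum_{i\le N}\xi^i-\mathbb E\xi\Big).$$
The error has exact order $N^{-1/2}$ if the variance is finite, and $N^{1/\nu-1}$ if $\xi$ is $\nu$-stable. A $\nu$-stable variable has all moments of order $r<\nu$. Letting $\nu\downarrow r$ shows that the exponent $1-1/r$ is also best possible.

**Example 5.2 (normal and stable tails compared).** Let $\eta_1,\eta_2$ be independent copies of a symmetric stable variable with index $\nu\in(1,2]$. We minimize $-x$ over $x\in[0,2]$, subject to $1+x\eta_1$ dominating $\eta_2$. This is a linear model with $\xi=(1,\eta_1,\eta_2)$. Condition (7) holds at $x=0$, the feasible set is $[0,1]$, and $\varphi=-1$.

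For standard normal variables, Theorem 4.5 gives $\sqrt{2\log N}\,(\varphi_N+1)\to-1$ in probability.

For $\nu<2$, Theorem 4.6 and the duality (14) give
$$\varphi_N\to-\min\Big\{1,\ \inf_{k\ge1}\frac{\sum_{j\le k}(\Gamma_j')^{-1/\nu}}{\sum_{j\le k}\Gamma_j^{-1/\nu}}\Big\}\quad\text{in distribution},$$
where $\Gamma_j$ and $\Gamma_j'$ are the arrival times of two independent unit Poisson processes. The truncated estimate $\varphi_{N,k_N}$ is consistent whenever $k_N\to\infty$ and $k_N=o(N)$.

## 6. CONCLUSION AND DISCUSSION

Two different features of the distribution govern the estimate (2). The index $\theta$, which describes the joint left tail of the outcome and the benchmark, decides consistency. When $\theta<1$, the tail of $\kappa$ gives the rate, and the bound is the same as for a sample mean. Theorems 4.1 and 4.2 thus replace condition (4) by assumptions that can be fulfilled. They raise the exponent $1/2-1/r$ to the optimal value $\min\{1/2,\,1-1/r\}$, and they admit infinite variance.

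Some questions remain open. Outside the regularly varying linear model, our proof that $\theta(x^*)\le1$ is necessary requires a unique solution. On the boundary $\theta(x^*)=1$ we have found the error only in the normal linear model. For the truncated estimate we give no rate when $w=w(y)$ on all of $\mathcal X$. Dependent samples have not been considered.

## REFERENCES

[1] J. Blanchet, J. Jorritsma, and B. Zwart: Optimization under rare events: scaling laws for linear chance-constrained programs. arXiv:2407.11825, 2024.

[2] R. Davidson and J.-Y. Duclos: Testing for restricted stochastic dominance. Econometric Rev. *32* (2013), 84–125.

[3] D. Dentcheva and W. Römisch: Stability and sensitivity of stochastic dominance constrained optimization models. SIAM J. Optim. *23* (2013), 1672–1688.

[4] D. Dentcheva and A. Ruszczyński: Optimization with stochastic dominance constraints. SIAM J. Optim. *14* (2003), 548–566.

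[5] J. Geffroy: Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. Publ. Inst. Statist. Univ. Paris *10* (1961), 213–228.

[6] B. Gnedenko: Sur la distribution limite du terme maximum d'une série aléatoire. Ann. of Math. *44* (1943), 423–453.

[7] J. Hu, T. Homem-de-Mello, and S. Mehrotra: Sample average approximation of stochastic dominance constrained programs. Math. Program. *133* (2012), 171–201.

[8] V. Kaňková and M. Houda: Thin and heavy tails in stochastic programming. Kybernetika *51* (2015), 433–456.

[9] V. Kaňková and V. Omelčenko: Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric. Kybernetika *54* (2018), 1231–1246.

[10] Y. Kroll and H. Levy: Sampling errors and portfolio efficient analysis. J. Financial Quant. Anal. *15* (1980), 655–688.

[11] Y. Liu and H. Xu: Stability analysis of stochastic programs with second order dominance constraints. Math. Program. *142* (2013), 435–460.

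[12] R. I. Oliveira and P. Thompson: Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints. Math. Program. *199* (2023), 1–48.

[13] S. I. Resnick: Heavy-Tail Phenomena: Probabilistic and Statistical Modeling. Springer, New York 2007.

[14] S. M. Robinson: An application of error bounds for convex programming in a linear space. SIAM J. Control *13* (1975), 271–273.

[15] G. Samorodnitsky and M. S. Taqqu: Stable Non-Gaussian Random Processes. Chapman and Hall, New York 1994.

[16] G. R. Shorack and J. A. Wellner: Empirical Processes with Applications to Statistics. Wiley, New York 1986.

[17] A. W. van der Vaart and J. A. Wellner: Weak Convergence and Empirical Processes. Springer, New York 1996.
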